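\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\CaS}{CaS}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\TV}{TV}

\title{Byzantine-Robust Gossip: Optimal Guarantees from a Regularized Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a peer-to-peer network, a few lying devices can corrupt what all the others compute. We show that the dual approach to decentralized optimization withstands such Byzantine devices once the dual problem is suitably regularized. For strongly convex losses, we obtain an accelerated algorithm whose worst-case error, relative to the norm of the dual solution, is optimal up to a universal factor after any number of rounds, and exactly optimal in the limit. It uses a new summation rule that reaches the optimal spectral breakdown point without oracle information. For average consensus, we remove the inverse spectral gap from the best known bound on the bias, and accelerate the convergence. Lastly, we show that edge expansion can replace algebraic connectivity, which allows many more adversaries on some graphs.
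\end{abstract}

\section{Introduction}

Decentralized algorithms let many devices train a model together without a coordinator. Each device must then act on messages that it cannot verify, some of which may come from \emph{Byzantine} participants \citep{lamport}: omniscient, colluding adversaries that can tell something different to each neighbor. We ask how accurate the other devices can be, and how many rounds of communication they need.

The devices are the nodes of an undirected graph with edge weights $w_{ij}>0$, and they exchange messages in synchronous rounds. An unknown set $\V_b$ of nodes is Byzantine. The $n\ge2$ honest nodes induce a connected subgraph $(\V_h,\E_h)$. Each of them holds a loss $f_i:\R^d\to\R$, and they seek
\begin{equation}\label{eq:problem}
\textstyle x^*=\arg\min_{x\in\R^d}\sum_{i\in\V_h}f_i(x).
\end{equation}
Robustness is usually expressed through three quantities: a bound $b$ on the weight of the Byzantine neighbors of each honest node, the algebraic connectivity $\mu_2$ of the honest subgraph, and its spectral gap $\gamma$. We write $\delta:=2b/\mu_2$.

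\medskip\noindent\textbf{Related works.}
\citet{gaucher24} brought the dual approach \citep{scaman} to this setting by clipping the dual gradient. Their main theorem concerns averaging. It states that the squared error is non-increasing if a graph constant $\Delta_\infty$ is below $1$ and all nodes share a threshold that obeys a rule involving every honest edge. They leave open the asymptotic error, the removal of global coordination, and the extension to other losses, for which they lack a Lyapunov function.

The strongest guarantees we know of for averaging on general graphs are those of \citet{gaucher25}, who improve on \citet{he} and \citet{wu}. Their algorithm CS$_+$-RG reaches consensus when $\delta<1/2$, in order $1/\gamma$ rounds, with a squared bias of order $\delta/\gamma$ times the initial variance. They prove that no algorithm reduces the error on all graphs with $\delta\ge1$, and ask whether a practical summation rule can close this factor of two. Total variation penalties are another line of work \citep{benameur,peng}. There, the penalty level is chosen according to the gradients at the optimum. Accelerated robust methods are known when a trusted server is available \citep{gaucher26}.

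\medskip\noindent\textbf{Contributions.}
We (i) introduce the Cauchy Sum, which answers the question of \citet{gaucher25}; (ii) derive LeakyDualGossip, a local and accelerated dual algorithm, and bound its error at every round for all strongly convex losses; (iii) prove matching lower bounds; and (iv) give a second algorithm whose error depends on the edge expansion $\phi\ge\mu_2/2$. Table~\ref{tab} compares the results for averaging.

\begin{table}[h]
\centering
\caption{Guarantees for averaging. Errors are squared and relative to the initial variance. Round counts omit logarithms and assume that $\delta$ stays away from the breakdown point; $\bar w$ bounds the weighted degrees.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
& Condition & Limit error & Rounds & Consensus\\
\midrule
\citet{gaucher24} & $\Delta_\infty<1$, global threshold & $1$ & no rate & no\\
\citet{gaucher25} & $\delta<1/2$ & $\frac{8\delta}{\gamma(1-2\delta)^2}$ & $1/\gamma$ & yes\\
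\midrule
Theorem~\ref{thm:main} & none & $\delta$ & $1/\sqrt{\gamma\delta}$ & no\\
Corollary~\ref{cor:consensus} & $\delta<1$ & $6\delta/(1-\delta)$ & $1/\sqrt\gamma$ & yes\\
Theorem~\ref{thm:expansion} & $12b\le\phi$ & $12b/\phi$ & $(\bar w/b)^2$ & no\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations.}
A matrix $X\in\R^{n\times d}$ has one row $x_i$ per \emph{honest} node, and $\overline X$ is obtained by replacing each row with the mean $\bar x$. Norms and inner products are Euclidean or Frobenius. The honest subgraph has Laplacian $L=CC^T$, where $[C^TX]_{(i\sim j)}=\sqrt{w_{ij}}(x_j-x_i)$, and $\mu_2$ and $\mu_{\max}$ are its extreme positive eigenvalues. We set $\|X\|_L=\|C^TX\|$ and $u\wedge v=\min(u,v)$, and write $C^\dagger$ for the pseudo-inverse of $C$.

\section{Deriving LeakyDualGossip}

The algorithm has two components: a robust estimate of products with $L$, and a dual iteration that absorbs the error of this estimate. All proofs are in Appendix~\ref{app}.

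\medskip\noindent\textbf{Setting.} We work under the following assumption throughout.

\begin{assumption}\label{ass}
The nodes know constants $\alpha,b>0$ and $\bar\mu\ge\max(\mu_{\max},2b)$ such that, for every $i\in\V_h$, the loss $f_i$ is $\alpha$-strongly convex and $\sum_{j\in\V_b,\,j\sim i}w_{ij}\le b$.
\end{assumption}

The losses need not be smooth. We set $\gamma:=\mu_2/\bar\mu$ and $F(X):=\sum_if_i(x_i)$, and let $X^*$ have all its rows equal to $x^*$. By optimality, there are subgradients $y_i^*\in\partial f_i(x^*)$ with zero sum. We fix such a choice $Y^*$, and measure heterogeneity by $\zeta^2:=\|Y^*\|^2/n$.

The \textbf{average consensus problem} (ACP) is the case $f_i(x)=\frac12\|x-a_i\|^2$. There, $\alpha=1$, $x^*=\bar a$, and $\zeta^2$ is the variance $\sigma^2$ of the honest inputs.

\subsection{An optimal robust summation}

Row $i$ of $LX$ is a weighted sum of differences over the honest neighbors of $i$. The node has to estimate it without knowing which neighbors these are.

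\begin{definition}[\citealp{gaucher25}]
A rule $\Phi$ is a \emph{$(b,\rho)$-robust summation} if, for every finite family $(w_j,z_j)_j$ of weights and vectors, and every index set $S$ whose complement has weight at most $b$,
\[
\Big\|\Phi\big((w_j,z_j)_j\big)-\sum_{j\in S}w_jz_j\Big\|^2\le\rho\,b\sum_{j\in S}w_j\|z_j\|^2 .
\]
\end{definition}

\citet{gaucher25} show that $\rho<1$ is impossible. They obtain $\rho=2$ by clipping, and $\rho=1$ only with a threshold that depends on $S$. We replace clipping with the weights of Cauchy M-estimators \citep{kent}, and choose their scale so that the total weight removed is $b$.

\begin{definition}[Cauchy Sum]
If the nonzero $z_j$ have total weight at most $b$, set $\CaS((w_j,z_j)_j):=0$. Otherwise, set
\begin{equation}\label{eq:cas}
\CaS\big((w_j,z_j)_j\big):=\sum_jw_j\frac{s}{s+\|z_j\|^2}\,z_j,\qquad\text{where $s>0$ solves}\quad\sum_jw_j\frac{\|z_j\|^2}{s+\|z_j\|^2}=b.
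\end{equation}
\end{definition}

The last sum is continuous and strictly decreasing in $s$, from a value above $b$ down to $0$. Hence $s$ exists, is unique, and can be found by bisection once the norms are computed.

\begin{proposition}\label{prop:cas}
The Cauchy Sum is a $(b,1)$-robust summation.
\end{proposition}

Suppose that the honest nodes send the rows of a matrix $M$, and that node $i$ computes $\CaS((w_{ij},m_i-m_j)_{j\sim i})$, where $m_j$ is whatever it received from $j$. Each honest edge is seen from two endpoints, so the results form a matrix
\begin{equation}\label{eq:error}
LM+E,\qquad\text{with}\quad\|E\|^2\le2b\,\|M\|_L^2 .
\end{equation}

\noindent\textbf{Aggregation by a server.} The same rule settles the corresponding question in the federated case.

\begin{corollary}\label{cor:server}
Let $a_1,\dots,a_N\in\R^d$, and let $b<N/2$ be a positive integer. From any $m^0$, iterate $m^{k+1}=m^k+\frac1{N-b}\CaS((1,a_j-m^k)_j)$. For every set $S$ of $N-b$ inputs, with mean $\bar a_S$ and variance $\sigma_S^2$,
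\[
\|m^k-\bar a_S\|^2\le\frac{b}{N-2b}\,\sigma_S^2+\Big(\frac b{N-b}\Big)^k\|m^0-\bar a_S\|^2 .
\]
\end{corollary}

No aggregation rule has a coefficient below $b/(N-2b)$ \citep[Proposition 6]{allouah}, so this lower bound is exact in every dimension. For comparison, \citet{gaucher26} obtain $2b/(N-3b)$ with a Huber estimator. The iteration above is modeled on centered clipping \citep{karimireddy21}.

\subsection{Regularized dual approach}

Without adversaries, the dual of Problem~\eqref{eq:problem} is $\min_\Lambda F^*(C\Lambda)$, where $F^*$ is the Fenchel conjugate of $F$. It is solved by $\Lambda^*:=C^\dagger Y^*$, which satisfies
\begin{equation}\label{eq:lambda}
C\Lambda^*=Y^*,\qquad\|\Lambda^*\|^2\le n\zeta^2/\mu_2 .
\end{equation}
Dual gradient descent keeps the sum of the rows of $Y=C\Lambda$ at zero. The errors $E$ shift this sum, and no later step corrects the shift.

\medskip\noindent\textbf{Leaking the dual variable.}
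Add $\frac\nu{2\alpha}\|\Lambda\|^2$ to the dual objective. A gradient step of size $\alpha p/\nu$ then reads
\[
Y^{t+1}=(1-p)Y^t-\frac{\alpha p}{\nu}L\nabla F^*(Y^t),
\]
so that old errors are forgotten geometrically. On the primal side, the consensus constraint becomes a penalty $\frac\alpha{2\nu}\|X\|_L^2$. We will see that $\nu=2b$ is just enough to absorb the error in \eqref{eq:error}.

\medskip\noindent\textbf{Acceleration.}
Algorithm~\ref{alg} adds momentum and lowers the regularization progressively. This mechanism comes from the excessive gap technique \citep{nesterov05,trandinh}. Dual regularization and increasing penalties have been used in decentralized optimization without adversaries \citep{uribe,li}, and a leak appears in the resilient gradient tracking of \citet{dezhboro}. Our point is that, when the regularization is kept above $2b$, the errors \eqref{eq:error} cost nothing further.

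\begin{algorithm}[h]
\caption{LeakyDualGossip$(\nu)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\nu\in[2b,\bar\mu]$. Set $\nu_0=\bar\mu$, $y_i^0=0$ and $x_i^0=\hat x_i^0=\arg\min f_i$.
\FOR{$t=0,1,\dots$ and every $i\in\V_h$ in parallel}
\STATE $p_t=\sqrt{\nu_t}/(\sqrt{\nu_t}+\sqrt{\bar\mu})$ and $\nu_{t+1}=(1-p_t)\nu_t+p_t\nu$
\STATE Send $m_i^t=(1-p_t)\hat x_i^t+p_tx_i^t$ to all neighbors
\STATE $y_i^{t+1}=(1-p_t)y_i^t-\frac{\alpha p_t}{\nu_{t+1}}\CaS\big((w_{ij},m_i^t-m_j^t)_{j\sim i}\big)$
\STATE $x_i^{t+1}=\nabla f_i^*(y_i^{t+1})$ and $\hat x_i^{t+1}=(1-p_t)\hat x_i^t+p_tx_i^{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each node sends one vector per round. It needs to know neither $\mu_2$ nor the scale of the data. In the ACP, $\nabla f_i^*(y)=a_i+y$.

\section{Spectral Guarantees}

\subsection{Convergence result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every attack and every $t\ge0$, Algorithm~\ref{alg} with $\nu=2b$ satisfies
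\[
\|X^t-X^*\|^2\le\bigg[2b+\frac{16\,\bar\mu}{(t+4)^2}\Big(1+\frac14\sqrt{2b/\bar\mu}\Big)^{-t}\bigg]\frac{\|\Lambda^*\|^2}{\alpha^2}.
\]
In particular,
\[
\frac1n\sum_{i\in\V_h}\|x_i^t-x^*\|^2\le\bigg[\delta+\frac{16}{\gamma(t+4)^2}\Big(1+\frac14\sqrt{\gamma\delta}\Big)^{-t}\bigg]\frac{\zeta^2}{\alpha^2}.
\]
\end{theorem}

\noindent\textbf{Asymptotic error.}
The limit $\delta\zeta^2/\alpha^2$ involves neither the dimension, nor the spectral gap, nor a condition number, and heterogeneity is only measured at $x^*$. In the ACP, the mean square error is asymptotically at most $\delta$ times its initial value. Nodes thus gain from communicating in the whole range $\delta<1$.

\medskip\noindent\textbf{Lyapunov function.}
The proof uses the Bregman divergence
\begin{equation}\label{eq:D}
D(Y):=F^*(Y)-\ip{X^*}{Y}+F(X^*).
\end{equation}
It equals the dual suboptimality when the rows of $Y$ sum to zero, and it still controls $\|\nabla F^*(Y)-X^*\|$ when they do not. We show that $D(Y^t)+\ip{Y^*}{\hat X^t}+\frac{\alpha}{2\nu_t}\|\hat X^t\|_L^2$ never becomes positive.

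\subsection{Reaching consensus}

In the ACP, restarts drive the nodes to a common value at the accelerated rate, however small $b$ is. The tuning now uses $\mu_2$, which can be replaced throughout by a known lower bound.

\begin{corollary}\label{cor:consensus}
Consider the ACP with $\delta<1$. Run Algorithm~\ref{alg} with $\nu=\frac{1+2\delta}3\mu_2$ in phases of $T=\lceil\frac8{\sqrt\gamma}\ln\frac e{1-\delta}\rceil$ rounds, the outputs $x_i^T$ of a phase being the inputs of the next. After $k$ phases, the variance $\sigma_k^2$ and the mean $\bar x^{(k)}$ of the honest values satisfy
\[
\sigma_k^2\le\Big(\frac{2+\delta}3\Big)^k\sigma^2,\qquad\|\bar x^{(k)}-\bar a\|^2\le\frac{6\delta}{1-\delta}\,\sigma^2 .
\]
Moreover, these values converge to a common limit as $k\to\infty$.
\end{corollary}

Compared with the guarantee for CS$_+$-RG \citep[Corollary 3.4]{gaucher25}, this doubles the tolerated Byzantine weight, removes the factor $1/\gamma$ from the squared bias, and replaces $1/\gamma$ with $1/\sqrt\gamma$ in the number of rounds.

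\subsection{Lower bounds}

We now allow any deterministic protocol, with messages of any size and full knowledge of the weighted graph. Only $\V_b$ and the inputs of the other nodes are hidden.

\begin{theorem}\label{thm:lower}
Fix $\bar\mu\ge2b>0$, and consider the ACP instances that satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If a protocol ensures $\|X^t-X^*\|^2\le c\|\Lambda^*\|^2$ after $t\ge1$ rounds on all instances, then
\[
c\ge\max\Big(2b,\frac{\bar\mu}{32t^2}\Big).
\]
\item[(ii)] Let $\delta\in[2b/\bar\mu,1]$ be rational. If a protocol ensures a mean square error of at most $r\sigma^2$ on all instances with $\mu_2=2b/\delta$, then $r\ge\delta/2$.
\end{enumerate}
\end{theorem}

The first bound of Theorem~\ref{thm:main} is therefore optimal up to a universal factor at every $t$, and its limit $2b$ is exact. The limit of the second bound is within a factor of two of the optimum for each such $\delta$. The proofs adapt standard indistinguishability and path arguments \citep{karimireddy22,gaucher25,scaman}.

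\section{Beyond algebraic connectivity}

The threshold $\delta=1$ is a worst case over graphs, and \citet[Remark 3.6]{gaucher25} note that other graph quantities might certify more. We use the edge expansion
\[
\phi:=\min_{S\subset\V_h,\ 0<|S|\le n/2}\ \frac{w(\partial S)}{|S|},
\]
where $w(\partial S)$ is the weight of the honest edges leaving $S$. One always has $\phi\ge\mu_2/2$, and the ratio is unbounded. For instance, a chain of $m$ groups of $k$ nodes, with consecutive groups completely linked, has $\phi$ of order $k/m$ and $\mu_2$ of order $k/m^2$.

\subsection{Adaptive total variation}

Cuts are tied to total variation penalties \citep{benameur}. We add such a penalty, and let each node learn its own level $\tau_i\ge0$. Edge $(i\sim j)$ uses the level $\tau_i\wedge\tau_j$, which is symmetric and which a Byzantine neighbor cannot raise above $\tau_i$.

For scalars $c_j\ge0$, the trimmed sum discards the largest terms up to a total weight $b$:
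\[
\textstyle\TS\big((w_j,c_j)_j\big):=\min\big\{\sum_j(w_j-v_j)c_j\ :\ 0\le v_j\le w_j,\ \sum_jv_j\le b\big\}.
\]
Starting from $y_i^0=0$ and $\tau_i^0=0$, node $i$ sends $x_i^t=\nabla f_i^*(y_i^t)$ and $\tau_i^t$, and treats any negative level it receives as $0$. Let $z_{ij}=x_i^t-x_j^t$, and let $\chi_{ij}$ be $1$, $\frac12$ or $0$ according to whether $\tau_i^t$ is below, equal to, or above $\tau_j^t$. With the convention $0/0=0$, the update is
\begin{equation}\label{eq:tv}
\begin{aligned}
y_i^{t+1}&=(1-p)y_i^t-\frac{\alpha p}{4b}\Big[\CaS\big((w_{ij},z_{ij})_{j\sim i}\big)+\sum_{j\sim i}w_{ij}(\tau_i^t\wedge\tau_j^t)\frac{z_{ij}}{\|z_{ij}\|}\Big],\\
\tau_i^{t+1}&=(1-p)\tau_i^t+\frac pb\TS\big((w_{ij},\chi_{ij}\|z_{ij}\|)_{j\sim i}\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:expansion}
Under Assumption~\ref{ass}, suppose that $12b\le\phi$. Let $\bar w\ge\max_{i\in\V_h}\sum_{j\sim i}w_{ij}$ and $p=(b/(10\bar w))^2$. For every attack and every $t\ge0$, the iterates \eqref{eq:tv} satisfy
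\[
\frac1n\sum_{i\in\V_h}\|x_i^t-x^*\|^2\le\Big[\frac{12b}\phi+(1-p)^t\Big]\frac{\zeta^2}{\alpha^2}.
\]
\end{theorem}

On the chain above, this tolerates of order $m$ times more Byzantine neighbors than the spectral threshold. The order $b/\phi$ cannot be improved, since the instances of Theorem~\ref{thm:lower}(ii) force $r\ge\delta/2\ge b/(2\phi)$.

\subsection{Comparison with global clipping}

For unit weights, the constant of \citet{gaucher24} can be written as $\Delta_\infty=\sup_G\max_{e\in\E_h}\|[C^\dagger G]_e\|$. The supremum is over matrices $G$ whose row $i$ has norm at most the number of Byzantine neighbors of $i$.

\begin{proposition}\label{prop:delta}
With unit weights and exactly $b$ Byzantine neighbors per honest node, $b/\phi\le\Delta_\infty$. If in addition the honest subgraph is complete, then $\delta=\Delta_\infty$.
\end{proposition}

In this setting, global clipping bounds the limit error by $\sigma^2$. Theorem~\ref{thm:main} improves this to $\Delta_\infty\sigma^2$ on complete graphs, and Theorem~\ref{thm:expansion} to $12\Delta_\infty\sigma^2$ on any graph with $\Delta_\infty\le1/12$. The hypotheses are not nested, however: we do not show that $\Delta_\infty<1$ alone implies a gain for our algorithms. Also, while our bounds decrease with $t$, the errors themselves need not.

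\section{Conclusion}

Regularizing the dual problem at level $2b$ restores a Lyapunov structure under Byzantine attacks. Together with the Cauchy Sum, this yields a local algorithm with optimal spectral breakdown and optimal worst-case error. Our results rely on dual gradients and on the strong convexity of each loss. Two questions remain for edge expansion: whether the rate can be accelerated, and whether an error reduction independent of $n$ and $d$ can be obtained by gossip for all $b<\phi$.

\appendix
\section{Proofs}\label{app}

\subsection{Notations}

Dividing the losses, the dual iterates, $Y^*$ and $\Lambda^*$ by $\alpha$ leaves the primal iterates of both algorithms unchanged. We therefore take $\alpha=1$.

We write $X=\nabla F^*(Y)$ and $Z=X-X^*$, with matching superscripts. Since $LX^*=0$ and $\ip{Y^*}{X^*}=0$, we have $LZ=LX$ and $\ip{Y^*}{Z}=\ip{Y^*}{X}$.

The function $D$ of \eqref{eq:D} is convex, its gradient $\nabla D(Y)=Z$ is $1$-Lipschitz, and both vanish at $Y^*$. By \citet[Theorem 2.1.5]{nesterov04}, for all $Y$ and $Y'$,
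\begin{equation}\label{eq:coco}
D(Y')\ge D(Y)+\ip{Z}{Y'-Y}+\tfrac12\|Z'-Z\|^2 .
\end{equation}
Using this inequality and smoothness at the base point $Y^*$, we get
\begin{equation}\label{eq:sandwich}
\tfrac12\|Z\|^2\le D(Y)\le\tfrac12\|Y-Y^*\|^2 .
\end{equation}

\subsection{Analysis of the Cauchy Sum}

\begin{proof}[Proof of Proposition~\ref{prop:cas}]
If the nonzero vectors have weight at most $b$, the output is $0$, and the Cauchy--Schwarz inequality gives $\|\sum_Sw_jz_j\|^2\le b\sum_Sw_j\|z_j\|^2$.

Otherwise, let $q_j=\|z_j\|^2/(s+\|z_j\|^2)$. Then $\sum_jw_jq_j=b$ and $(1-q_j)\|z_j\|^2=sq_j$. The second identity implies
\[
(1-q_j)\|z_j\|=\sqrt{q_j}\sqrt{s(1-q_j)},\qquad q_j\|z_j\|=\sqrt{q_j}\sqrt{\|z_j\|^2-sq_j}.
\]
The error equals $\sum_{j\notin S}w_j(1-q_j)z_j-\sum_{j\in S}w_jq_jz_j$. By the triangle and Cauchy--Schwarz inequalities, its squared norm is at most
\[
\Big(\sum_jw_jq_j\Big)\Big(\sum_{j\notin S}w_js(1-q_j)+\sum_{j\in S}w_j\big(\|z_j\|^2-sq_j\big)\Big)
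=b\Big(\sum_{j\in S}w_j\|z_j\|^2+s\Big(\sum_{j\notin S}w_j-b\Big)\Big).
\]
The coefficient of $s$ is nonpositive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:server}]
We have $(N-b)(m^{k+1}-\bar a_S)=\CaS((1,a_j-m^k)_j)-\sum_S(a_j-m^k)$. Proposition~\ref{prop:cas} gives $\|m^{k+1}-\bar a_S\|^2\le\frac b{N-b}(\sigma_S^2+\|m^k-\bar a_S\|^2)$. Unrolling this recursion proves the claim.
\end{proof}

\subsection{Analysis of LeakyDualGossip (Theorem~\ref{thm:main})}

By \eqref{eq:error}, the honest iterates of Algorithm~\ref{alg} start from $Y^0=0$ and $\hat X^0=X^0$, and satisfy
\begin{equation}\label{eq:rec}
\begin{aligned}
M^t&=(1-p_t)\hat X^t+p_tX^t,& Y^{t+1}&=(1-p_t)Y^t-\tfrac{p_t}{\nu_{t+1}}(LM^t+E^t),\\
\hat X^{t+1}&=(1-p_t)\hat X^t+p_tX^{t+1},\quad&\|E^t\|^2&\le\nu\|M^t\|_L^2 .
\end{aligned}
\end{equation}
We use no other property of the errors $E^t$.

\begin{lemma}[Leaky dual step]\label{lem:step}
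If $Y^+=(1-p)Y-pW$ with $p\in[0,1]$, then
\[
D(Y^+)\le(1-p)D(Y)-p\ip{Z^+}{W+Y^*}-\tfrac p2\|Z^+\|^2-\tfrac{1-p}2\|Z^+-Z\|^2 .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:coco} at the base point $Y^+$, with $Y'=Y$ and with $Y'=Y^*$. Add the two inequalities with weights $1-p$ and $p$, and use $(1-p)Y+pY^*-Y^+=p(W+Y^*)$.
\end{proof}

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Along any sequence satisfying \eqref{eq:rec} with the above initialization,
\[
V_t:=D(Y^t)+\ip{Y^*}{\hat X^t}+\frac1{2\nu_t}\|\hat X^t\|_L^2\le0,\qquad\text{and}\qquad\|Z^t\|^2\le\nu_t\|\Lambda^*\|^2 .
\]
\end{lemma}
\begin{proof}
Inequality \eqref{eq:coco} with $Y=0$ and $Y'=Y^*$ gives $D(0)+\ip{Y^*}{X^0}\le-\frac12\|Z^0\|^2$. Since $\|X^0\|_L^2\le\nu_0\|Z^0\|^2$, we get $V_0\le0$.

Fix $t$. We drop the index $t$ from $p_t$ and the matrices, and mark the index $t+1$ with a $+$. Young's inequality and \eqref{eq:rec} give
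\[
-\frac1{\nu_{t+1}}\ip{Z^+}{E}-\frac12\|Z^+\|^2\le\frac{\|E\|^2}{2\nu_{t+1}^2}\le\frac{\nu}{2\nu_{t+1}^2}\|M\|_L^2 .
\]
Hence Lemma~\ref{lem:step}, with $W=(LM+E)/\nu_{t+1}$, yields
\begin{equation}\label{eq:A}
\begin{aligned}
D(Y^+)+\ip{Y^*}{\hat X^+}\le{}&(1-p)\big(D(Y)+\ip{Y^*}{\hat X}\big)-\frac p{\nu_{t+1}}\ip{X^+}{LM}\\
&+\frac{p\nu}{2\nu_{t+1}^2}\|M\|_L^2-\frac{1-p}2\|X^+-X\|^2 .
\end{aligned}
\end{equation}
Next, expand $\|\hat X^+\|_L^2=\|\hat X^+-M\|_L^2+2\ip{\hat X^+}{LM}-\|M\|_L^2$. We have $\hat X^+-M=p(X^+-X)$, and the choice of $p$ gives $\bar\mu p^2=(1-p)^2\nu_t\le(1-p)\nu_{t+1}$. Therefore
\begin{equation}\label{eq:B}
\frac{\|\hat X^+\|_L^2}{2\nu_{t+1}}\le\frac{1-p}2\|X^+-X\|^2+\frac p{\nu_{t+1}}\ip{X^+}{LM}+\frac{1-p}{\nu_{t+1}}\ip{\hat X}{LM}-\frac{\|M\|_L^2}{2\nu_{t+1}} .
\end{equation}
Adding \eqref{eq:A} and \eqref{eq:B}, and using $\nu_{t+1}-p\nu=(1-p)\nu_t$, we obtain
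\begin{align*}
V_{t+1}&\le(1-p)\Big[D(Y)+\ip{Y^*}{\hat X}+\frac{\ip{\hat X}{LM}}{\nu_{t+1}}-\frac{\nu_t\|M\|_L^2}{2\nu_{t+1}^2}\Big]\\
&=(1-p)\Big[V_t-\frac1{2\nu_t}\Big\|\hat X-\frac{\nu_t}{\nu_{t+1}}M\Big\|_L^2\Big].
\end{align*}
So $V_t\le0$ for all $t$. Finally, by \eqref{eq:sandwich} and $Y^*=C\Lambda^*$,
\[
\frac12\|Z^t\|^2\le D(Y^t)\le-\ip{\Lambda^*}{C^T\hat X^t}-\frac1{2\nu_t}\|C^T\hat X^t\|^2\le\frac{\nu_t}2\|\Lambda^*\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Decay of the regularization]\label{lem:nu}
With $\xi=1+\frac14\sqrt{\nu/\bar\mu}$, we have $\nu_t\le\nu+\frac{16\bar\mu}{(t+4)^2}\xi^{-t}$.
\end{lemma}
\begin{proof}
If $\nu=\bar\mu$, the sequence is constant. Otherwise, $\nu_{t+1}-\nu=(\nu_t-\nu)/(1+\sqrt{\nu_t/\bar\mu})$, so $\nu<\nu_t\le\bar\mu$. Let $v_t=\sqrt{\bar\mu/(\nu_t-\nu)}$, so that $v_0\ge1$ and $\nu_t/\bar\mu=v_t^{-2}+\nu/\bar\mu$. Since $\sqrt{1+u}\ge1+(\sqrt2-1)u$ on $[0,1]$,
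\[
v_{t+1}=v_t\sqrt{1+\sqrt{\nu_t/\bar\mu}}\ge v_t\Big(1+\frac{\sqrt2-1}{\sqrt2}\Big(\frac1{v_t}+\sqrt{\nu/\bar\mu}\Big)\Big)\ge\xi v_t+\frac14 .
\]
Unrolling, and applying the AM--GM inequality, gives $v_t\ge\frac34\xi^t+\frac14\sum_{k=0}^t\xi^k\ge\frac{t+4}4\xi^{t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:lyap} and~\ref{lem:nu} with $\nu=2b$ give the first bound. The second follows from \eqref{eq:lambda} and $2b/\bar\mu=\gamma\delta$.
\end{proof}

\subsection{Analysis of the restarts (Corollary~\ref{cor:consensus})}

\begin{proof}
The parameter $\nu$ lies in $[2b,\bar\mu]$, and $\nu/\bar\mu\ge\gamma/3$. By concavity of the logarithm, $\ln\xi\ge\sqrt\gamma\ln(1+\frac1{4\sqrt3})\ge\sqrt\gamma/8$. Lemma~\ref{lem:nu} then gives $\nu_T-\nu\le\frac{\mu_2}4\cdot\frac{1-\delta}e$. Hence $\nu_T\le r\mu_2$ with $r:=\frac{2+\delta}3$.

\emph{One phase.} We bound the drift of the mean by showing that a trajectory with an amplified drift also satisfies \eqref{eq:rec}. Let $A$ be the input matrix of the phase. By translation equivariance, we may assume $\overline A=0$, so that $X^*=0$.

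Let $\beta=\sqrt{\nu/(2b)}\ge1$, and define the linear map $JQ=Q+(\beta-1)\overline Q$. Then $JA=A$ and $JL=LJ=L$. Since $\nabla F^*(Y)=A+Y$, the images under $J$ of all the iterates follow the same recursion, with errors $JE^t$. By \eqref{eq:error},
\[
\|JE^t\|^2\le\beta^2\|E^t\|^2\le\nu\|M^t\|_L^2=\nu\|JM^t\|_L^2 .
\]
Lemma~\ref{lem:lyap} thus applies to these images, and with \eqref{eq:lambda} it gives $\|JX^T\|^2\le r\|A\|^2$. Writing $d_k=\|\bar x^{(k+1)}-\bar x^{(k)}\|$, this reads
\[
\sigma_{k+1}^2+\beta^2d_k^2\le r\sigma_k^2 .
\]

\emph{Summing over phases.} The bound on the variance follows at once. Let $c=\sqrt{r/(1-r)}$. By Cauchy--Schwarz, $\beta d_k+c\sigma_{k+1}\le\sqrt{1+c^2}\sqrt r\,\sigma_k=c\sigma_k$. Telescoping gives $\sum_kd_k\le c\sigma/\beta$, so the means converge. We conclude with
\[
\frac{c^2}{\beta^2}=\frac{2+\delta}{1-\delta}\cdot\frac{3\delta}{1+2\delta}\le\frac{6\delta}{1-\delta}.\qedhere
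\]
\end{proof}

\subsection{Lower bounds (Theorem~\ref{thm:lower})}

\begin{proof}
We use scalar inputs, placed on one coordinate axis. Under either guarantee, if all honest inputs are equal, then every honest node outputs that value.

(i) Take four honest nodes forming a complete graph with weights $b/2$, and inputs $-1,-1,1,1$. Each pair with equal inputs sees the same execution as in the admissible instance where the other pair is Byzantine and follows the protocol. So every node outputs its own input, and $\|X^t-X^*\|^2=4$. All positive eigenvalues of $L$ equal $2b$, so $\|\Lambda^*\|^2=4/(2b)$. Hence $c\ge2b$.

Next, take a path of $4t$ honest nodes with weights $\bar\mu/4$. It has $\mu_{\max}\le\bar\mu$ and $\mu_2=\bar\mu\sin^2(\frac\pi{8t})\ge\bar\mu/(16t^2)$. Give input $-1$ to the left half and $1$ to the right half. The $t$ outermost nodes on each side are at distance more than $t$ from the other half, so they output their own input. Thus $\|X^t-X^*\|^2\ge2t$, while $\|\Lambda^*\|^2\le4t/\mu_2$. Hence $c\ge\mu_2/2\ge\bar\mu/(32t^2)$.

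(ii) Choose integers with $k/n=\delta/2$, and take the complete graph on $n+k$ nodes with weights $b/k$. Any set of $k$ Byzantine nodes is admissible and gives $\mu_2=\mu_{\max}=2b/\delta$. Let all nodes follow the protocol, $n$ of them with input $0$ and $k$ with input $1$. The latter could be the Byzantine ones, so the former output $0$. In the same execution, declare instead that $k$ of the nodes with input $0$ are Byzantine. Then $\bar a=\frac kn$ and $\sigma^2=\frac kn(1-\frac kn)$. The mean square error is at least $(1-\frac kn)(\frac kn)^2=\frac\delta2\sigma^2$.
\end{proof}

\subsection{Analysis under edge expansion (Theorem~\ref{thm:expansion})}

For $\tau\in\R_+^n$, define
\[
\TV(\tau,X):=\sum_{(i\sim j)\in\E_h}w_{ij}(\tau_i\wedge\tau_j)\|x_i-x_j\| .
\]
This function is convex in $X$, and concave and positively homogeneous in $\tau$. The next lemma provides the levels against which we compare the iterates. Its first step is the one used to prove Cheeger's inequality.

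\begin{lemma}[Reference levels]\label{lem:levels}
If the rows of $G$ sum to zero, there is $\tau^*\in\R_+^n$ with $\|\tau^*\|\le2\|G\|/\phi$ such that
\[
\ip GX\le\TV(\tau^*,X)+\frac{\|G\|}{\sqrt\phi}\|X\|_L\qquad\text{for all }X.
\]
\end{lemma}
\begin{proof}
We first find a suitable $\tau$ for a fixed $X$. Both sides are invariant under a common translation of the rows of $X$, so we assume that each column has median $0$. We may also assume $X\ne0$.

If $u\in\R^n$ has median $0$, the sets $\{i:u_i>\ell\}$ and $\{i:u_i<-\ell\}$ have size at most $n/2$ for all $\ell>0$. Applying the definition of $\phi$ to them and integrating over $\ell$ gives $\phi\sum_i|u_i|\le\sum_{\E_h}w_{ij}|u_i-u_j|$.

Apply this to $u_i=x_{ik}|x_{ik}|$, for which $|u_i-u_j|\le(|x_{ik}|+|x_{jk}|)|x_{ik}-x_{jk}|$, and sum over the coordinates $k$. With $r_i=\|x_i\|$, Cauchy--Schwarz gives
\[
\phi\|X\|^2\le\sum_{\E_h}w_{ij}(r_i+r_j)\|x_i-x_j\|\le2\TV(r,X)+\|X\|_L^2,
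\]
where the last step uses $r_i+r_j\le2(r_i\wedge r_j)+\|x_i-x_j\|$. As $\|r\|=\|X\|$, solving this quadratic inequality yields
\[
\|X\|\le\frac2\phi\TV\Big(\frac r{\|r\|},X\Big)+\frac{\|X\|_L}{\sqrt\phi}.
\]
Since $\ip GX\le\|G\|\|X\|$, the claimed inequality holds for this $X$ with $\tau=\frac{2\|G\|}\phi\frac r{\|r\|}$.

The function $\Psi(\tau,X)=\TV(\tau,X)+\|G\|\|X\|_L/\sqrt\phi-\ip GX$ is continuous, concave in $\tau$ and convex in $X$. The set $\{\tau\ge0:\|\tau\|\le2\|G\|/\phi\}$ is convex and compact. By the minimax theorem of \citet{sion}, $\max_\tau\inf_X\Psi=\inf_X\max_\tau\Psi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $\eps=b/\phi\le1/12$, $g=\|Y^*\|$ and $K=\bar w/b$, so that $p=1/(100K^2)$. Taking $S$ to be a singleton shows that $\phi\le\bar w$, so $K\ge1/\eps\ge1$. Let $\tau^*$ be given by Lemma~\ref{lem:levels} for $G=-4bY^*$; then $\|\tau^*\|\le8\eps g$. We study
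\[
U_t:=4D(Y^t)+\tfrac12\|\tau^t-\tau^*\|^2 .
\]
Fix $t$ and drop it from the notation. Set $z=\|Z\|$, $\theta=\|\tau\|$ and $u=\|X\|_L/\sqrt b$. The update \eqref{eq:tv} keeps $\tau\ge0$, and reads
\[
Y^+=(1-p)Y-pW,\qquad W=\frac{LX+E+Q}{4b},\qquad\tau^+=(1-p)\tau+\frac pb\hat s .
\]
Here $E$ obeys \eqref{eq:error} with $M=X$, the matrix $Q$ collects the total variation terms, and $\hat s$ collects the trimmed sums.

\emph{1. One-step expansion.} Maximizing the right side of Lemma~\ref{lem:step} over $Z^+$ gives
\[
D(Y^+)\le(1-p)D(Y)-p\ip Z{W+Y^*}-\tfrac p2z^2+\tfrac{p^2}2\|W+Y^*+Z\|^2 .
\]
We also expand $\|\tau^+-\tau^*\|^2$, using $2\ip{\tau-\tau^*}\tau=\|\tau-\tau^*\|^2+\theta^2-\|\tau^*\|^2$. Together, these give
\begin{equation}\label{eq:U}
\frac{U_{t+1}-(1-p)U_t}p\le-4\ip ZW-4\ip Z{Y^*}+\frac{\ip{\tau-\tau^*}{\hat s}}b-2z^2-\frac{\theta^2}2+32\eps^2g^2+R,
\end{equation}
where $R=2p\|W+Y^*+Z\|^2+\frac p2\|\hat s/b-\tau\|^2$.

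\emph{2. First-order terms.} The honest edges contribute exactly $\TV(\tau,X)$ to $\ip ZQ$. The Byzantine part of row $i$ of $Q$ has norm at most $b\tau_i$, and $\|E\|\le\sqrt2\,bu$. Therefore
\begin{equation}\label{eq:U1}
-4\ip ZW\le-u^2+\sqrt2\,uz+\theta z-\TV(\tau,X)/b .
\end{equation}
By Lemma~\ref{lem:levels},
\begin{equation}\label{eq:U2}
-4\ip Z{Y^*}\le\TV(\tau^*,X)/b+4\sqrt\eps\,gu .
\end{equation}
Let $s_i=\sum_{j\in\V_h,\,j\sim i}w_{ij}\chi_{ij}\|z_{ij}\|$. On honest edges $\chi_{ij}+\chi_{ji}=1$, so $\ip{\tau^*}s\ge\TV(\tau^*,X)$. The choice of $\chi$ gives $\ip\tau s=\TV(\tau,X)$.

Discarding exactly the Byzantine terms is feasible in $\TS$, so $0\le\hat s_i\le s_i$. Conversely, if $v$ is optimal in $\TS$ at node $i$, then, with sums over the honest neighbors of $i$,
\[
s_i-\hat s_i\le\sum_jv_j\chi_{ij}\|z_{ij}\|\le\Big(b\sum_jw_{ij}\chi_{ij}^2\|z_{ij}\|^2\Big)^{1/2}.
\]
Since $\chi_{ij}^2+\chi_{ji}^2\le1$, we get $\|s-\hat s\|\le bu$. It follows that
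\begin{equation}\label{eq:U3}
\ip{\tau-\tau^*}{\hat s}/b\le\TV(\tau,X)/b-\TV(\tau^*,X)/b+8\eps gu .
\end{equation}
All the total variation terms cancel in the sum of \eqref{eq:U1}, \eqref{eq:U2} and \eqref{eq:U3}.

\emph{3. Second-order terms.} Since $\mu_{\max}\le2\bar w$ and $b\le\bar w$, both $\|LX\|$ and $\|E\|$ are at most $2\bar wz$. Also $\|Q\|\le\bar w\theta$. Hence $\|W+Y^*+Z\|\le2Kz+K\theta/4+g$.

By Cauchy--Schwarz, $\|\hat s\|^2\le\|s\|^2\le\bar w\|X\|_L^2\le2\bar w^2z^2$. As $\hat s$ and $\tau$ are nonnegative, $\|\hat s/b-\tau\|^2\le2K^2z^2+\theta^2$. Thus
\[
R\le p\big(25K^2z^2+K^2\theta^2+6g^2\big)\le\frac{z^2}4+\frac{\theta^2}{100}+\eps^2g^2 .
\]

\emph{4. Conclusion.} The right side of \eqref{eq:U} is now at most
\[
-u^2-\frac74z^2-\frac{49}{100}\theta^2+\sqrt2\,uz+\theta z+(4\sqrt\eps+8\eps)gu+33\eps^2g^2 .
\]
We bound the three cross terms by $\frac12u^2+z^2$, by $\frac13\theta^2+\frac34z^2$, and by $\frac12u^2+\frac12(4\sqrt\eps+8\eps)^2g^2$, respectively. What remains is at most $\eps(8+32\sqrt\eps+65\eps)g^2\le24\eps g^2$, because $\eps\le1/12$. So
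\[
U_{t+1}\le(1-p)U_t+24p\eps g^2 .
\]
By \eqref{eq:sandwich}, $U_0\le2g^2+32\eps^2g^2\le2g^2+24\eps g^2$ and $2\|Z^t\|^2\le U_t$. Hence $\|Z^t\|^2\le(12\eps+(1-p)^t)g^2$, and $g^2=n\zeta^2$.
\end{proof}

\subsection{On the constant $\Delta_\infty$ (Proposition~\ref{prop:delta})}

\begin{proof}
Let $S$ attain the minimum in the definition of $\phi$, and let $v$ be a unit vector. Take $G$ with rows $bv$ on $S$ and $-bv$ elsewhere. Then $\Lambda=C^\dagger G$ satisfies $C\Lambda=G-\overline G$. The sum of the rows of $C\Lambda$ over $S$ has norm $2b|S|(n-|S|)/n\ge b|S|$. It is also a signed sum of the rows of $\Lambda$ over $\partial S$, so its norm is at most $\phi|S|\Delta_\infty$. This proves $b/\phi\le\Delta_\infty$.

On the complete graph, $\mu_2=n$ and $C^\dagger=C^T/n$. Hence $\Delta_\infty=2b/n=\delta$.
\end{proof}

\end{document}
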